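# A Short Proof of Variance Decay for Variance Driven Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main guarantee for *Variance Driven Exploration* (VarDE), the sampling method of Luong et al. (2026): each component receives $\Omega(t)$ of the first $t$ samples, and the decision variable has variance $O(1/t)$. The proof uses one deterministic invariant for the sample counts and one second-moment identity. It needs no Taylor expansion, covariance estimate or higher moment, and it accounts for the dependence of the counts on the data. The resulting bound is explicit and requires no assumption on the Hessian. We also identify the limiting variance constant, and apply the same invariant to Best-Arm Identification (BAI) and Monte Carlo Tree Search (MCTS).

## 1. Introduction

A pure-exploration algorithm divides a budget among noisy components and is judged by the decision it makes at the end. VarDE (Luong et al., 2026) represents this decision by a smooth function $Y_t=f(\hat\mu(t))$ of the empirical means. In each round, it samples the component whose next observation appears to reduce the variance of $Y_t$ the most. The main theorem about this method, their Theorem 3.7, says that all sample counts grow linearly and that $\operatorname{Var}[Y_t]=O(1/t)$.

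The original proof, which is the only one we know, passes through an expansion of the variance. After bounding the counts, it splits $\operatorname{Var}[Y_t]$ into a leading term, a quadratic remainder and two covariance terms. The last three are estimated using a bounded Lipschitz Hessian and moments of orders three, four and six.

That calculation also treats the estimation errors as independent and centered, as they would be for fixed sample sizes. Under VarDE the sample sizes depend on the observations, and Table 1 shows that centering can already fail at $t=3$.

**Table 1.** Two Bernoulli$(1/2)$ components, with $f(x)=\log(e^{x_1}+e^{x_2})$ and ties resolved in favor of component 1. The rows are equally likely, so $\mathbb E[\hat\mu_1(3)]=7/16\ne\mu_1$.

| First observations | Component sampled next | Conditional mean of $\hat\mu_1(3)$ |
|:-:|:-:|:-:|
| $(0,0)$ | 1 | $1/4$ |
| $(0,1)$ | 2 | $0$ |
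| $(1,0)$ | 1 | $3/4$ |
| $(1,1)$ | 1 | $3/4$ |

This suggests a different starting point: *which quantities remain easy to control under adaptive sampling?* The centered *sums* of the observations do, since their second moments grow at most linearly under every sampling rule. A deterministic lower bound on the counts then gives the theorem.

**Contributions.**

- **A shorter proof under weaker hypotheses.** Theorem 3.4 contains both conclusions of the original theorem, with explicit constants, for a decision function that is only $C^1$. Its entire proof is in Appendices A.1 and A.2.
- **The first-order constant.** Proposition 3.6 computes $\lim_t t\operatorname{Var}[Y_t]$, which Luong et al. discuss heuristically.
- **Applications to bandits and planning.** Section 4 derives exponential error bounds from the same invariant and Hoeffding's inequality.

The proof of the main theorem does not use the last two items.

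## 2. Related Work

**Variance driven exploration.** The algorithm and the guarantees that we reprove are due to Luong et al. (2026). Their Lemma A.1 bounds the counts by comparing scores at the last selection of the most sampled component. We keep the comparison of scores but turn it into a one-step invariant without additive error terms. Our main simplification is the removal of their variance decomposition, Lemma 3.4.

**Adaptive estimation of means.** Shin et al. (2019) study the bias and risk of adaptively collected sample means. Bounding the squared error through Wald's second-moment identity and a lower bound on the count is an established technique in active learning; see Antos et al. (2010) and especially the proof of Theorem 1 in Carpentier et al. (2015). Our second step is this technique, proved directly. In contrast to the latter work, we need no exceptional event, because the linear bound on the counts holds on every sample path.

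**Optimal allocation.** With fixed priorities, the VarDE rule is Huntington–Hill apportionment, which Wright (2012) connected with Neyman allocation. Étoré and Jourdain (2010) and Morikawa et al. (2026) prove convergence of the sampling proportions, and central limit theorems, for adaptive stratified estimators. Baharav et al. (2022) use estimated gradients to allocate samples for a nonlinear function of the means. These papers analyze other algorithms. Our Proposition 3.6 adapts the martingale factorization of Étoré and Jourdain to VarDE.

## 3. Variance Decay of VarDE

### 3.1 Preliminaries

There are $n$ independent components, each supplying i.i.d. observations. Component $i\in[n]=\{1,\dots,n\}$ has mean $\mu_i$ and variance $\sigma_i^2$, and $\sigma_{\max}=\max_i\sigma_i$. In round $t$ the learner chooses $I_t$ and observes $Z_t$. Given the past and $I_t$, the observation $Z_t$ has the law of component $I_t$.

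After $t$ rounds, let $N_i(t)$, $\hat\mu_i(t)$ and $\hat\sigma_i^2(t)$ be the count, empirical mean and empirical variance of component $i$. As in the original algorithm, the empirical variance has divisor $N_i(t)$. The decision variable is $Y_t=f(\hat\mu(t))$, and $\|\cdot\|$ is the Euclidean norm.

**Roadmap.** We first show that the largest count never exceeds a fixed multiple of the smallest. Each estimation error is then a centered sum with second moment $O(t)$, divided by a count of order $t$. Since $f$ is Lipschitz, the variance bound follows. The proofs are in Appendix A.

**Assumption 3.1 (Regularity).** All observations lie in $[a,b]$, and $f$ is continuously differentiable on an open set containing $D=[a,b]^n$.

Write $w_i=\partial_i f$ for the *influence weights*, and let $G=\max_{x\in D}\|\nabla f(x)\|$. Since $D$ is convex, $f$ is $G$-Lipschitz on $D$.

**Assumption 3.2 (Nonvanishing influence).** For some $\rho>0$, every weight satisfies $|w_i|\ge\rho$ throughout $D$.

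These are the assumptions of Luong et al. with all conditions on second derivatives removed.

### 3.2 Sampling Rule

Fix a variance floor $\bar\sigma^2>0$. VarDE first samples each component once. It then selects

$$
I_{t+1}\in\arg\max_{i\in[n]}\frac{q_i(t)^2}{N_i(t)\,(N_i(t)+1)},\tag{3.1}
$$

with ties broken arbitrarily. Its *priorities* are

$$
q_i(t)=|w_i(\hat\mu(t))|\,\max\{\hat\sigma_i(t),\bar\sigma\}.\tag{3.2}
$$

To bound the counts, we need to know only that the priorities are comparable.

**Lemma 3.3 (Balanced counts).** *Suppose that all counts equal $1$ at time $n$. Suppose that later rounds follow (3.1) with arbitrary positive priorities satisfying $\max_iq_i(t)\le\kappa\min_iq_i(t)$, for a constant $\kappa\ge1$. Then, for all $t\ge n$,*

$$
\max_iN_i(t)\le2\kappa\min_iN_i(t),
\qquad\text{and hence}\qquad
\min_iN_i(t)\ge\frac{t}{2\kappa n}.
$$

A round-robin step is an instance of (3.1) with equal priorities, so the lemma also covers longer warm starts.

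### 3.3 Variance Analysis

We can now state the main theorem.

**Theorem 3.4 (Variance decay).** *Under Assumptions 3.1 and 3.2, let*

$$
\kappa=\frac G\rho\max\Big\{1,\frac{b-a}{2\bar\sigma}\Big\}.
$$

*For every $t\ge n$, VarDE satisfies $N_i(t)\ge t/(2\kappa n)$ for all $i$ on every sample path, and*

$$
\operatorname{Var}[Y_t]\le\mathbb E\big[(Y_t-f(\mu))^2\big]\le\frac{(2\kappa nG\sigma_{\max})^2}{t}.
$$

**Remark 3.5 (Nonsmooth decisions).** Once the counts are bounded, the proof uses only that $f$ is Lipschitz. The same run therefore estimates every Lipschitz function of $\mu$ with mean squared error $O(1/t)$. This includes the unsmoothed maximum $\max_i\mu_i$.

The leading constant can also be found without second derivatives.

**Proposition 3.6 (First-order constant).** *Under the same assumptions, let $q_i^\infty=|w_i(\mu)|\max\{\sigma_i,\bar\sigma\}$ and $p_i=q_i^\infty/\sum_jq_j^\infty$. Then $N_i(t)/t\to p_i$ almost surely, and*

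$$
\lim_{t\to\infty}t\operatorname{Var}[Y_t]=\sum_{i=1}^n\frac{w_i(\mu)^2\sigma_i^2}{p_i}.
$$

If $\bar\sigma\le\min_i\sigma_i$, this limit equals $(\sum_i|w_i(\mu)|\sigma_i)^2$, the optimal constant in Remark 3.8 of Luong et al.

## 4. Applications

Lemma 3.3 assumes nothing about how the priorities arise, so it applies both to a bandit and to each node of a search tree. In both settings the decision function is $\tau\log\sum_ie^{x_i/\tau}$ with $\tau>0$. Its weights are positive and satisfy

$$
w_i(x)/w_j(x)=e^{(x_i-x_j)/\tau}.\tag{4.1}
$$

The proofs are in Appendices B and C.

### 4.1 Best-Arm Identification

#### 4.1.1 Problem Setting

There are $K\ge2$ arms with rewards in $[0,1]$ and a unique best arm $i^*$. Let $\Delta=\min_{i\ne i^*}(\mu_{i^*}-\mu_i)$. VarDE–BAI makes $\eta\ge1$ round-robin passes and then follows (3.1)–(3.2). After $T$ pulls, it recommends an arm $\hat i_T$ with largest empirical mean.

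#### 4.1.2 Theoretical Guarantees

The following is an explicit form of Theorem 4.5 of Luong et al.

**Theorem 4.1 (BAI error probability).** *Let $\kappa=e^{1/\tau}\max\{1,1/(2\bar\sigma)\}$. For all $T\ge K\eta$,*

$$
\Pr\{\hat i_T\ne i^*\}\le\frac{K}{1-e^{-\Delta^2/2}}\exp\Big(-\frac{\Delta^2T}{4\kappa K}\Big).
$$

Since all gaps are at most $1$, the simple regret obeys the same bound.

### 4.2 Monte Carlo Tree Search

#### 4.2.1 Problem Setting

Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, horizon $H$, discount $\gamma\in(0,1]$ and transition kernel $P$. Rewards lie in $[0,1]$ and have means $r(s,a)$. The nodes of the search tree are the state–action histories reachable from the root $s_0$. The *height* of a node is the number of steps remaining, and $V^*,Q^*$ are the optimal values over those steps. At leaves, $\hat V=V^*=0$. Let $N(s)$ count the visits to node $s$, and let $N(s,a)$ count the uses of action $a$ there.

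At each node, VarDE–MCTS first tries every action once, initializing $\hat Q(s,a)$ by a rollout. On later visits it follows (3.1)–(3.2), using $\hat Q(s,\cdot)$ and the empirical variances of the returns. After each simulation, its estimates satisfy $\hat V(s)=\max_a\hat Q(s,a)$, the maximum being over the actions tried, and

$$
\hat Q(s,a)=\bar r(s,a)+\gamma\sum_{s'}\hat P(s'\mid s,a)\hat V(s')
\qquad\text{if }N(s,a)\ge2.\tag{4.2}
$$

Here $\bar r$ and $\hat P$ are the recorded reward total and transition counts, divided by $N(s,a)$. The original pseudocode does not record expansion steps in these totals, so we allow each total to omit up to $|\mathcal A|$ terms.

#### 4.2.2 Theoretical Guarantees

A single event controls all nodes at all times.

**Theorem 4.2 (MCTS value estimates).** *Almost surely, every node is visited infinitely often. Moreover, there is $k>0$, and for each $\varepsilon>0$ there is $C_\varepsilon<\infty$, such that the following holds for every integer $\ell\ge1$. With probability at least $1-C_\varepsilon e^{-k\varepsilon^2\ell}$, after every simulation, every nonleaf node with $N(s)\ge\ell$ satisfies*

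$$
|\hat V(s)-V^*(s)|\le\max_a|\hat Q(s,a)-Q^*(s,a)|\le\varepsilon.
$$

At the root, take $\ell=T$, the number of simulations. This gives the root bound in Theorem 4.7 of Luong et al. If the best root action is unique, taking $\varepsilon$ to be a third of the smallest root gap shows that the recommendation is wrong with probability $e^{-\Omega(T)}$.

**Remark 4.3 (Conditioning on counts).** The original bound at other nodes is stated conditionally on $N(s)=\ell$. We read it as a bound on the estimate just after the $\ell$-th visit, and Theorem 4.2 implies it in this form. If one conditions instead on the count at a prescribed global time, the bound cannot hold uniformly in that time (Appendix C.2).

## 5. Discussion and Future Work

The $1/t$ rate of VarDE follows from two facts: its priorities have bounded ratios, and its decision function is Lipschitz. The particular form of the priorities determines the leading constant.

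**Limitations.** The constant $\kappa$ is a worst-case quantity and is large at low temperature. We neither use nor establish the $O(t^{-2})$ remainder asserted in Lemma 3.4 of Luong et al. We do not revisit their Q-learning result.

**Future work.** It would be useful to have a rate of convergence in Proposition 3.6, with explicit dependence on the temperature and the variance floor.

---

# Appendix

## A. Proofs for Section 3 (Variance Decay of VarDE)

### A.1 Proof of Lemma 3.3 (Balanced Counts)

The inequality $\max_iN_i\le2\kappa\min_iN_i$ holds at time $n$. Suppose that it holds before a round in which $j$ is selected. For every $i$, the counts before that round satisfy

$$
(N_j+1)^2\le2N_j(N_j+1)\le2\kappa^2N_i(N_i+1)\le4\kappa^2N_i^2.
$$

The middle inequality follows from (3.1), and the outer ones hold because all counts are at least $1$. So the only count that changes ends up at most $2\kappa\min_iN_i$. The minimum cannot decrease, so the inequality is preserved. Finally, $t\le n\max_iN_i(t)\le2\kappa n\min_iN_i(t)$. $\square$

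### A.2 Proof of Theorem 3.4 (Variance Decay)

Numbers in $[a,b]$ have empirical standard deviation at most $(b-a)/2$. Hence all priorities lie between $\rho\bar\sigma$ and $G\max\{\bar\sigma,(b-a)/2\}=\kappa\rho\bar\sigma$, and Lemma 3.3 gives $N_i(t)\ge t/(2\kappa n)$.

Let $e_1,\dots,e_n$ be the standard basis, and set

$$
S_t=\sum_{u=1}^t(Z_u-\mu_{I_u})\,e_{I_u},
\qquad\text{so that}\qquad
\hat\mu_i(t)-\mu_i=\frac{S_{t,i}}{N_i(t)}.
$$

Given the past and $I_t$, the increment $S_t-S_{t-1}$ has mean zero and expected squared norm $\sigma_{I_t}^2$. Expanding the square gives $\mathbb E\|S_t\|^2=\mathbb E\|S_{t-1}\|^2+\mathbb E\sigma_{I_t}^2$, so $\mathbb E\|S_t\|^2\le t\sigma_{\max}^2$. Therefore

$$
\begin{aligned}
\operatorname{Var}[Y_t]
&\le\mathbb E\big[(Y_t-f(\mu))^2\big]
\le G^2\,\mathbb E\|\hat\mu(t)-\mu\|^2\\
&\le G^2\Big(\frac{2\kappa n}{t}\Big)^2\mathbb E\|S_t\|^2
\le\frac{(2\kappa nG\sigma_{\max})^2}{t}.\qquad\square
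\end{aligned}
$$

### A.3 Proof of Proposition 3.6 (First-Order Constant)

**Proportions.** All counts tend to infinity, so the strong law of large numbers gives $\hat\mu(t)\to\mu$ and $q_i(t)\to q_i^\infty>0$ almost surely. Fix such a path and two components $i,j$. For large $t$, let $u+1\le t$ be the last round in which $j$ was selected. Then $u\to\infty$ with $t$, and (3.1) gives

$$
N_j(t)-1=N_j(u)\le\frac{q_j(u)}{q_i(u)}\,(N_i(u)+1)\le\frac{q_j(u)}{q_i(u)}\,(N_i(t)+1).
$$

Thus $\limsup_t N_j(t)/N_i(t)\le p_j/p_i$. Exchanging $i$ and $j$ shows that the ratio converges to $p_j/p_i$. Summing over $j$ gives $t/N_i(t)\to1/p_i$.

**Variance.** With $S_t$ as in A.2, the fundamental theorem of calculus gives $Y_t-f(\mu)=\langle v_t,S_t\rangle/t$, where

$$
v_{t,i}=\frac{t}{N_i(t)}\int_0^1w_i\big(\mu+\theta(\hat\mu(t)-\mu)\big)\,d\theta.
$$

These coefficients are bounded by $2\kappa nG$ in absolute value and converge almost surely to $v_i:=w_i(\mu)/p_i$. Hence $\mathbb E\|v_t-v\|^4\to0$.

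Let $R=b-a$ and $d_t=\|S_t\|^2-\|S_{t-1}\|^2$. Given the past, $d_t$ has mean at most $R^2$. Also $d_t^2\le8R^2\|S_{t-1}\|^2+2R^4$. It follows that

$$
\mathbb E\|S_t\|^4\le\mathbb E\|S_{t-1}\|^4+10R^2\,\mathbb E\|S_{t-1}\|^2+2R^4,
$$

and so $\mathbb E\|S_t\|^4=O(t^2)$. By Cauchy–Schwarz, $\langle v_t-v,S_t\rangle/\sqrt t\to0$ in $L^2$. Therefore $t\operatorname{Var}[Y_t]$ has the same limit as

$$
\frac1t\operatorname{Var}\langle v,S_t\rangle
=\sum_iv_i^2\sigma_i^2\,\frac{\mathbb EN_i(t)}{t}
\;\longrightarrow\;\sum_i\frac{w_i(\mu)^2\sigma_i^2}{p_i}.
$$

The equality follows by expanding the square as in A.2, and the limit by bounded convergence. $\square$

## B. Proofs for Subsection 4.1 (Best-Arm Identification)

We use Hoeffding's (1963) inequality: the average $\bar X_j$ of $j$ i.i.d. variables in $[0,1]$ with mean $\nu$ satisfies $\Pr\{\bar X_j-\nu\ge x\}\le e^{-2jx^2}$ for $x>0$. Summing over integers $j\ge m$ gives, for all $m,\delta>0$,

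$$
\Pr\{\exists j\ge m:\ \bar X_j-\nu\ge\delta/2\}\le\frac{e^{-m\delta^2/2}}{1-e^{-\delta^2/2}}.\tag{B.1}
$$

The same bound holds for downward deviations.

### B.1 Proof of Theorem 4.1 (BAI Error Probability)

Draw each arm's reward sequence in advance. By (4.1) and $\hat\sigma_i\le1/2$, the ratio of any two priorities is at most $\kappa$. Lemma 3.3 then shows that every arm is pulled at least $m=T/(2\kappa K)$ times.

If $\hat i_T\ne i^*$, then either $\hat\mu_{i^*}(T)\le\mu_{i^*}-\Delta/2$, or $\hat\mu_i(T)\ge\mu_i+\Delta/2$ for some $i\ne i^*$. Apply (B.1) with $\delta=\Delta$ to each of these $K$ events and add the bounds. $\square$

## C. Proofs for Subsection 4.2 (Monte Carlo Tree Search)

### C.1 Proof of Theorem 4.2 (MCTS Value Estimates)

Like Luong et al., we induct from the leaves. Here the induction is deterministic and takes place on one event.

By (4.2) and $\sum_{s'}\hat P(s'\mid s,a)\le1$, all estimates at height $h$ lie in $[0,h]$, as do the true values and the returns. We may therefore assume $\varepsilon\le H$. By (4.1), Lemma 3.3 applies to the successive visits of each nonleaf node, with $\kappa=e^{H/\tau}\max\{1,H/\bar\sigma\}$. Let $p_{\min}$ be the smallest positive transition probability, and set

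$$
B=\frac{4\kappa|\mathcal A|}{p_{\min}},\qquad
\beta=1+|\mathcal S|H,\qquad
\delta=\frac{\varepsilon}{H}\min\Big\{\frac{p_{\min}}2,\frac1\beta\Big\}.
$$

**Step 1: The event.** For each node–action pair, draw in advance the i.i.d. sequence of rewards and successors that its uses will reveal. Rollouts use separate randomness after their first step. For an integer $m\ge2|\mathcal A|/\delta$, let $E_m$ be the following event: for every pair and every $j\ge m$, the mean reward and all successor frequencies of the first $j$ draws are within $\delta/2$ of their expectations. The tree is finite, so (B.1) gives

$$
\Pr(E_m^c)\le C'_\varepsilon e^{-m\delta^2/2}\tag{C.1}
$$

with $C'_\varepsilon$ independent of $m$.

When $N(s,a)\ge m$, omitted terms change each average by at most $|\mathcal A|/m\le\delta/2$. So on $E_m$, every such pair has $|\bar r-r|\le\delta$, and $|\hat P-P|\le\delta$ for each successor.

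**Step 2: Counts.** Work on $E_m$, after any simulation. Suppose that a nonleaf node has $N(s)\ge Bm$. Lemma 3.3 gives $N(s,a)\ge N(s)/(2\kappa|\mathcal A|)\ge m$ for every action. Each successor $s'$ of $(s,a)$ then satisfies

$$
N(s')\ge\hat P(s'\mid s,a)\,N(s,a)\ge\frac{p_{\min}}2N(s,a)\ge\frac{N(s)}B.\tag{C.2}
$$

Starting from the root, we see that all counts tend to infinity on $E_m$. Since $\Pr(E_m)\to1$, they do so almost surely.

**Step 3: Values.** We claim that on $E_m$, at a node of height $h$ with $N(s)\ge B^hm$, the errors in $\hat V(s)$ and in every $\hat Q(s,a)$ are at most $h\beta\delta$. This is clear at leaves. For $h\ge1$, (C.2) lets us apply the claim to all children. Subtracting the Bellman equation from (4.2) gives

$$
\begin{aligned}
|\hat Q(s,a)-Q^*(s,a)|
&\le|\bar r-r|+\sum_{s'}\hat P\,|\hat V(s')-V^*(s')|+\sum_{s'}|\hat P-P|\,V^*(s')\\
&\le\delta+(h-1)\beta\delta+|\mathcal S|H\delta=h\beta\delta.
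\end{aligned}
$$

The error in $\hat V(s)$ is at most the largest of these errors, which proves the claim.

Now $H\beta\delta\le\varepsilon$. Take $m=\lfloor\ell/B^H\rfloor$. If $m\ge2|\mathcal A|/\delta$, then (C.1) gives the theorem with $k=\delta^2/(2\varepsilon^2B^H)$, which does not depend on $\varepsilon$. Enlarging $C_\varepsilon$ covers the finitely many remaining values of $\ell$. $\square$

### C.2 Example for Remark 4.3 (Conditioning on Counts)

Take $H=2$, $\gamma=1$ and $\bar\sigma=2$, so that the floor is always active. The root has two actions with reward zero, and ties favor action 1. Action 1 leads to a node $s$ whose only action pays a Bernoulli$(1/2)$ reward. Action 2 leads to a node whose only action pays zero.

Consider the event that $N(s)=\ell$ after $2\ell$ simulations, where $\ell\ge3$. It has positive probability, since it occurs when all observed rewards are zero.

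Because $\hat Q(s_0,1)\ge0=\hat Q(s_0,2)$, the rule selects action 2 only when its count is strictly smaller than that of action 1. On our event, the last simulation therefore selected action 2 at counts $(\ell,\ell-1)$. By (3.1) and (4.2),

$$
\Big(1-\frac2\ell\Big)\hat V(s)\le\hat Q(s_0,1)\le\frac\tau2\log\frac{\ell+1}{\ell-1}.
$$

The right side tends to zero, whereas $V^*(s)=1/2$. For all large $\ell$, the conditional probability that $|\hat V(s)-V^*(s)|>1/4$ is therefore $1$. $\square$
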